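\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Randomized Incremental POD with $r$ Stored Modes:\\
The Optimal Ratio for the Squared Reconstruction Error Is $\Theta(\log r)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The incremental proper orthogonal decomposition (POD) algorithm of Fareed and Singler replaces a data matrix by a low rank approximation, and charges each truncation to a running error bound. We ask how small such a bound can be made by choosing differently what to truncate, when only $r$ modes may be stored. We give a randomized rule that sometimes keeps the smallest singular value and deletes another small one. In exact arithmetic, and for any data matrix fixed in advance, the computed bound always dominates the Hilbert--Schmidt error of the stored approximation. Its expected square is at most $O(\log(r+1))$ times the squared error of the exact rank $r$ POD. We prove that no method which updates a right factor with $r$ columns can achieve a factor below $1+1/2+\cdots+1/(r+1)$, and that deterministic methods of this kind cannot go below $r+1$. We also find the optimal order when the comparison is with the POD of any rank $k\le r$. The absolute constant in our upper bound is large.
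\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) compresses a collection of snapshots into a few modes and their coefficients, with the least possible mean square error \cite{Holmes}. When the snapshots come from a Galerkin simulation of a partial differential equation (PDE), the POD is a truncated singular value decomposition (SVD) with respect to a weighted inner product.

Large simulations produce more snapshots than can be stored, and incremental algorithms therefore update the decomposition as the data arrive; see, e.g., \cite{Brand,Chahlaoui,Baker,FSZS,Himpe}. Such an algorithm ends with a low rank matrix $\tilde U$ in place of the data matrix $U$. In applications such as PDE-constrained optimization, the snapshots are later reconstructed from $\tilde U$ \cite{LSH}. The relevant error is then $U-\tilde U$. It can be much larger than the error of projecting $U$ onto the final modes, a projection that would require the data a second time.

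Fareed and Singler \cite{FS} bounded the operator norm of $U-\tilde U$ by a running sum, to which each truncation contributes its size. Li, Singler, and He \cite{LSH} carried this bound over to the Hilbert--Schmidt norm. Zhang \cite{Zhang} reduced the growth of the operator norm bound from linear in the number of columns to its square root, and showed that this rate is attained. These results measure what was truncated, but do not compare it with what the exact POD would truncate. In fact, always removing the smallest singular value can be arbitrarily worse than the exact POD \cite{GP,Desai}. Frequent Directions \cite{Liberty,GP,GLPW} avoids this failure by shrinking all of the singular values. With $r$ stored modes, its squared error is within a factor $r+1$ of that of the rank $r$ POD. We know of no better published factor for the stored approximation; the bounds for randomized sketches require additional vectors \cite{Tropp}.

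In this paper, we ask how small the running error bound can be if the number of modes is fixed at $r$, but the choice of what to truncate is free. Section~\ref{sec:background} defines the class of methods we allow and presents a randomized rule, Algorithm~\ref{alg}. Section~\ref{sec:analysis} proves, in exact arithmetic and for data that do not depend on the random choices, that the expected square of its error bound exceeds the squared Hilbert--Schmidt error of the rank $k$ POD by at most a factor of order
\[
  1+\ln\frac{r+1}{r+1-k},\qquad 0\le k\le r.
\]
The factor does not depend on the number of snapshots, their order, the mesh, or the singular values. Section~\ref{sec:examples} shows that this order is optimal within the class, and that the optimal deterministic factor is $(r+1)/(r+1-k)$. Section~\ref{sec:conclusion} contains conclusions.

The results parallel the theory of paging, where the optimal ratios are linear for deterministic rules \cite{ST} and logarithmic for randomized rules \cite{Fiat,Young}. We borrow from that theory the idea of random eviction and the pattern of the lower bounds. Giving a new item an artificial weight comes from the Space-Saving algorithm \cite{Metwally}, which has a matrix version \cite{Desai}, and admitting items at random appears in \cite{BenBasat}. The main new difficulty is that modes, unlike pages, rotate at every update and can be partially requested.

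\section{Background and Algorithm}
\label{sec:background}

Let $M\in\R^{m\times m}$ be symmetric positive definite, and write $\|x\|_M^2=x^TMx$ and $\|B\|_{\HS}^2=\tr(B^TMB)$. As in \cite{FS}, a \emph{core SVD} of $B$ is a factorization $B=V\Sigma O^T$ with $V^TMV=I$, $O^TO=I$, and $\Sigma$ diagonal with positive nonincreasing entries. The data matrix is $U=[\,c_1\ \cdots\ c_s\,]$, and $U_t$ consists of its first $t$ columns. The squared error of the exact rank $k$ POD is
\[
  \tau_k=\sum_{i>k}\sigma_i(U)^2=\min_{\operatorname{rank}B\le k}\|U-B\|_{\HS}^2 .
\]
Coordinate vectors are denoted by $\epsilon_i$, and $A\preceq B$ means that $B-A$ is positive semidefinite.

An incremental algorithm cannot recover coefficients that it has truncated. This is the only restriction in the following definition.

\begin{definition}\label{def:method}
An \emph{$r$-mode method} produces, after column $t$, an approximation $\tilde U_t=B_tW_t^T$ of $U_t$, where $W_t$ has at most $r$ columns and
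\begin{equation}\label{eq:nested}
  \range(W_t)\subset\range\begin{bmatrix}W_{t-1}&0\\0&1\end{bmatrix}.
\end{equation}
The factors may depend in any way on $c_1,\dots,c_t$ and on random choices independent of the data. For $0\le k\le r$, the \emph{ratio} $\rho_k$ of the method is the least constant such that $\E\|U-\tilde U_s\|_{\HS}^2\le\rho_k\tau_k$ for all data matrices of all sizes.
\end{definition}

The algorithms in \cite{Brand,FS} satisfy this definition while their rank is at most $r$. So does any method whose right factor is a fixed linear sketch $U_t^T\Omega$ with $r$ columns.

Our algorithm stores $\tilde U=V\Sigma W^T$, where $V^TMV=I$ and $\Sigma=\diag(\sigma_i)$, together with an error bound $e$ and a number $\mu$. When column $c=c_t$ arrives, a zero row is appended to $W$, and three operations are used.
\begin{description}
\item[update$(a)$:] Compute a core SVD $[\,V\Sigma\ \ \sqrt a\,c\,]=V'\Sigma'O^T$, and set $V=V'$, $\Sigma=\Sigma'$, and $W=[\,W\ \ \sqrt a\,\epsilon_t\,]O$. This is the exact update of \cite{Brand,FSZS}. It adds $ac$ to the last column of $\tilde U$.
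\item[delete$(i)$:] Replace $e^2$ by $e^2+\sigma_i^2$, and remove $\sigma_i$ and column $i$ of $V$ and $W$.
\item[raise$(i,\lambda)$:] For $\lambda\ge\sigma_i^2$, multiply column $i$ of $W$ by $\sigma_i/\sqrt\lambda$ and set $\sigma_i=\sqrt\lambda$. This does not change $\tilde U$, but gives mode $i$ more weight in later updates.
\end{description}

We start with $e=\mu=0$ and apply update$(1)$ to each column until the rank first reaches $r+1$. At that point we perform the three lines marked level change, eviction, and lifting in Algorithm~\ref{alg}, so that $\mu$ becomes positive. Every later column is processed by the whole of Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Incremental POD and error bound with $r$ modes and random truncation}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $V\in\R^{m\times r}$, $\Sigma$, $W$, $c$, $M$, $\mu>0$, $e$
\STATE Append a zero row to $W$, and set $\omega=1$
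\WHILE{$\omega>0$}
  \STATE $d=V^TMc$, \ $p=\|c-Vd\|_M$, \ $\kappa=4p^2/\mu-d^T(\Sigma^2-\frac{\mu}{4}I)^{-1}d$
  \STATE $a=\omega$ if $\omega\kappa\le1$, and $a=1/\kappa$ otherwise
  \STATE update$(a)$, \ $\omega=\omega-a$
  \IF{$p>0$}
    \STATE Toss a coin that shows heads with probability $q=\sigma_{r+1}^2/(4\mu)$
    \IF{tails}
      \STATE delete$(r+1)$ \hfill \% truncation
    \ELSE
      \STATE raise$(r+1,2\mu)$, \ update$(\omega)$, \ $\omega=0$ \hfill \% admission
      \STATE If $\sigma_{r+1}^2\ge3\mu/2$, set $\mu=\sigma_{r+1}^2$ \hfill \% level change
      \STATE Set $\phi_l=(2\mu/\sigma_l^2-1)_+$ and $\Phi=\sum_l\phi_l$. Draw $i$ with probability $\phi_i/\Phi$, and delete$(i)$ \hfill \% eviction
      \STATE For each remaining mode $l$ with $\phi_l>0$, raise$\big(l,\,2\mu/[1+(1-\frac1{3\Phi})\phi_l]\big)$ \hfill \% lifting
    \ENDIF
  \ENDIF
\ENDWHILE
\RETURN $V$, $\Sigma$, $W$, $\mu$, $e$
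\end{algorithmic}
\end{algorithm}

Some comments may help in reading the algorithm.
\begin{itemize}
\item We call one iteration of the loop a \emph{round}. The variable $\omega$ is the unread fraction of the column. If $p^2\le\mu/4$, there is one round, and its most likely outcome is the usual singular value truncation.
\item Larger columns may be read in portions. The expected number of rounds for any column is at most $16$ by Lemma~\ref{lem:basic}.
\item There are no tolerances to choose. The algorithm holds $r$ modes between columns and at most $r+1$ during an update.
\item The columns of $W$ need not be orthonormal, and $\Sigma$ contains artificial weights. A core SVD of $\tilde U$ is obtained from the SVD of the small matrix $\Sigma W^T$.
\item The matrix $W$ does not influence $V$, $\Sigma$, or $e$.
\end{itemize}

\section{Error Analysis}
\label{sec:analysis}

Throughout this section the arithmetic is exact and $U$ is fixed before the random choices are made. Replacing $U$ and $V$ by $M^{1/2}U$ and $M^{1/2}V$, we may take $M=I$. We may also assume $\operatorname{rank}U>r$, since otherwise $e=0$ and $\tilde U=U$.

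Section~\ref{sec:individual} studies single operations of the algorithm. Section~\ref{sec:bounds} adds up their effects.

\subsection{Individual Truncations and Evictions}
\label{sec:individual}

We follow the algorithm through the matrix $G=V\Sigma^2V^T$. An update adds $acc^T$ to $G$, a deletion sets one eigenvalue to zero, and a raise increases one eigenvalue. Each lifting is regarded as part of the preceding eviction. In a round with $p>0$, let $(\delta,u)$ be the $(r+1)$st eigenpair of $G$ at the coin toss, so that $\delta=4\mu q$. If $p=0$, put $\delta=q=0$ and $u=0$. Define
\[
  \phi(\lambda)=(2\mu/\lambda-1)_+,\qquad
  \Phi(G)=\sum_{\lambda_i(G)\ge\mu}\phi(\lambda_i(G)).
\]
The terms of this sum lie in $[0,1]$, so $\Phi$ is a weighted count of the modes that can be evicted.

\begin{lemma}\label{lem:basic}
The algorithm has the following properties.
\begin{enumerate}
\item[(a)] The rank of $G$ is $r$ at the start of a round and $r+1$ at the start of an eviction. At these times all positive eigenvalues are at least $\mu$.
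\item[(b)] We have $\delta\le\mu/4$. A column $c$ takes at most $1+4\|c\|^2/\mu$ rounds, and at most $16$ in expectation.
\item[(c)] An eviction starts with $\Phi>1/3$, deletes an eigenvalue less than $2\mu$, and at most doubles the others. It lowers $\Phi$ by at least $1/3$. While $\mu$ is unchanged, $\Phi$ never increases.
\item[(d)] At each coin toss and each eviction, the conditional expectation of the matrix added to $G$ by raising is at most half that of the matrix deleted, in the order $\preceq$. At a coin toss, the expected net change is $-\frac12\delta uu^T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Updates and raises do not decrease any eigenvalue. An admission raises $\delta$ to $2\mu$, and a level change sets $\mu$ equal to the least positive eigenvalue. This gives (a) by induction.

For (b), let $p>0$. A number $x\in(0,\mu)$ is an eigenvalue of $G+acc^T$ exactly when
\[
  a\big(p^2/x-d^T(\Sigma^2-xI)^{-1}d\big)=1.
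\]
The left side decreases strictly from $+\infty$, and equals $a\kappa\le1$ at $x=\mu/4$. Thus $\delta\le\mu/4$. If $a$ is less than the unread fraction, then $\delta=\mu/4$, $q=1/16$, and $a=1/\kappa\ge\mu/(4\|c\|^2)$. Both bounds on the number of rounds follow.

At an eviction the least positive eigenvalue is below $3\mu/2$, so $\Phi>1/3$. Only eigenvalues in $[\mu,2\mu)$ are deleted or lifted, and the lifted ones remain in this interval. The new value of $\Phi$ is $(1-\frac1{3\Phi})(\Phi-\phi_i)\le\Phi-\frac13$. The remaining claim in (c) holds because $\phi$ is nonincreasing, and the only eigenvalue that enters the sum does so with $\phi(2\mu)=0$.

At a coin toss, the expected raise is $q(2\mu-\delta)uu^T=\frac12\delta(1-2q)uu^T$ and the expected deletion is $\delta(1-q)uu^T$. At an eviction, the expected deletion is $\sum_l(\phi_l/\Phi)\lambda_lv_lv_l^T$. With $\phi_l'=(1-\frac1{3\Phi})\phi_l$, lifting increases $\lambda_l$ by
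\[
  \lambda_l\,\frac{\phi_l-\phi_l'}{1+\phi_l'}\le\frac{\lambda_l\phi_l}{3\Phi}.
\]
This proves (d).
\end{proof}

By (b), the algorithm has finitely many possible runs on $U$. Conditional expectations can therefore be summed below without any question of convergence.

Next, we check that $e$ is an error bound. The argument uses the orthogonality of singular value truncations, as in \cite{Chahlaoui,Baker}.

\begin{proposition}\label{prop:valid}
Algorithm~\ref{alg} is an $r$-mode method, and every run satisfies $\|U-\tilde U\|_{\HS}\le e$.
\end{proposition}

\begin{proof}
Condition \eqref{eq:nested} is clear from the three operations. We view raise$(i,\lambda)$ as an exact update with the artificial column $(\lambda-\sigma_i^2)^{1/2}v_i$. Let $\hat U$ consist of all columns appended so far, both the portions $\sqrt a\,c_t$ and the artificial ones. Let $S$ have one row for each of them, equal to $\sqrt a\,\epsilon_t^T$ for a portion and zero for an artificial column. Then there is a matrix $\hat W$ such that
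\[
  \hat W^T\hat W=I,\qquad V\Sigma=\hat U\hat W,\qquad W=S^T\hat W,\qquad
  e^2=\|\hat U\|_{\HS}^2-\|\hat U\hat W\|_{\HS}^2 .
\]
Indeed, an exact update replaces $\hat W$ by $\diag(\hat W,1)O$, a deletion removes one of its columns, and both preserve these identities. The fractions $a$ of each data column sum to one, so at the end $S^TS=I$ and $\hat US=U$. Hence $U-\tilde U=\hat U(I-\hat W\hat W^T)S$, whose norm is at most $e$.
\end{proof}

\textbf{The effect of an eviction.} An eviction is wasted if the following columns need the deleted mode. The next two lemmas show that either this is unlikely, or those columns bring about progress. Let $A$ be the matrix $G$ at the start of an eviction. For $X\succeq0$, let $A_X$ be the compression of $A+X$ to $\range(A)$. It has $r+1$ eigenvalues, all at least $\mu$. Fix
\[
  \gamma=1/2000 .
\]

\begin{lemma}\label{lem:good}
Suppose $X$ is chosen before the random draw and $\Phi(A_X)\ge(1-\gamma)\Phi(A)$. Let $v$ be the deleted eigenvector, and let $G'$ be the matrix after lifting. With probability at least $1/2$, there is a unit vector $y\in\range(A)$ such that
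\begin{equation}\label{eq:good}
  \|y-(v^Ty)v\|\le\frac1{20},\qquad y^T(G'+X)y\le\frac{\mu}{200}.
\end{equation}
\end{lemma}

\begin{proof}
For each eigenpair $(\lambda_i,v_i)$ of $A$ with $\lambda_i>0$, define $\xi_i\ge0$ by
\[
  \lambda_i+\xi_i=\frac1{v_i^TA_X^{-1}v_i}
  =\min\{z^T(A+X)z:\ z\in\range(A),\ v_i^Tz=1\}.
\]
Lemma~\ref{lem:jensen} in the Appendix gives
\[
  (1-\gamma)\Phi(A)\le\Phi(A_X)\le\sum_i\phi(\lambda_i)\frac{\lambda_i}{\lambda_i+\xi_i}.
\]
Thus $\E[\xi_i/(\lambda_i+\xi_i)]\le\gamma$ for the random index $i$. Since $\lambda_i<2\mu$, the inequality $\xi_i>\mu/400$ implies $\xi_i/(\lambda_i+\xi_i)>1/801$. By Markov's inequality, it has probability at most $801\gamma<1/2$.

Suppose $\xi_i\le\mu/400$, and write the minimizer as $z=v_i+z'$ with $z'\perp v_i$. Then
\[
  \mu\|z'\|^2\le z^T(A-\lambda_iv_iv_i^T+X)z=\xi_i .
\]
Also $\|z\|\ge1$, and $G'\preceq2(A-\lambda_iv_iv_i^T)$ by Lemma~\ref{lem:basic}(c). Therefore $y=z/\|z\|$ satisfies \eqref{eq:good}.
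\end{proof}

\begin{lemma}\label{lem:progress}
Consider any later time at which $\mu$ has not changed. Let $G$ be the current matrix, $X$ the sum of the matrices $acc^T$ added since $A$, and $L$ the sum of the eigenvalues deleted since $A$. Then
\[
  \Phi(G)-2L/\mu\le\Phi(A_X).
\]
\end{lemma}

\begin{proof}
Let $D$ be the sum of the deleted matrices, so $\tr D=L$. Raises are positive semidefinite, so $A+X\preceq G+D$. By interlacing, $\lambda_i(A_X)\le\lambda_i(G+D)$ for $i\le r+1$. The numbers $\lambda_i(G+D)-\lambda_i(G)$, $1\le i\le m$, are nonnegative and sum to $L$. On $[\mu,\infty)$, the function $\phi$ is nonincreasing with Lipschitz constant $2/\mu$. Summing over the at most $r+1$ indices with $\lambda_i(G)\ge\mu$ gives
\[
  \Phi(A_X)\ge\sum_i\phi(\lambda_i(G+D))\ge\Phi(G)-2L/\mu. \qedhere
\]
\end{proof}

\subsection{Error Bounds}
\label{sec:bounds}

Fix $0\le k\le r$ and set $b=r+1-k$. Let $I-\Pi$ be the orthogonal projection onto $k$ leading left singular vectors of $U$, so that $\tr(\Pi UU^T)=\tau_k$. Let $P$ denote the orthogonal projection onto the range of the current matrix $G$.

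A \emph{level} is a maximal part of the run in which $\mu$ is constant and positive, and $\mu_\ell$ is its value in level $\ell$. Each level begins with an eviction, which we call its \emph{opening eviction}. A round in which $\mu$ changes is considered to end just before the change. Thus opening evictions belong to no round.

We first bound several quantities by $\tau_k$. Let $J_\ell$ be the maximum during level $\ell$ of
\[
  J=\tr\big(\Pi\,\mu G(G+\mu I)^{-1}\big).
\]
Whenever the positive eigenvalues of $G$ are at least $\mu$, we have
\begin{equation}\label{eq:PJ}
  \mu\tr(\Pi P)\le2J .
\end{equation}

\begin{lemma}\label{lem:tail}
We have
\[
  \E\sum_{\text{rounds}}\delta\|\Pi u\|^2\le2\tau_k,\qquad
  \E\sum_\ell J_\ell\le10\tau_k,\qquad
  \E\sum_\ell b\mu_\ell\le20\tau_k .
\]
\end{lemma}

\begin{proof}
The final matrix is $G_{\rm end}=UU^T+R-D\succeq0$, where $R$ and $D$ are the sums of all raises and all deletions. Multiply by $\Pi$, and take traces and expectations. By Lemma~\ref{lem:basic}(d), each coin toss contributes $-\frac12\delta\|\Pi u\|^2$ and each eviction contributes a nonpositive amount. This gives the first bound. The same lemma gives $\E R\preceq\frac12\E D$, and so
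\begin{equation}\label{eq:light}
  \E\tr\big(\Pi(G_{\rm end}+D)\big)\le2\tau_k .
\end{equation}

Since $\mu G(G+\mu I)^{-1}=\mu I-\mu^2(G+\mu I)^{-1}$, updates and raises do not decrease $J$. Deleting an eigenpair $(\lambda,v)$ decreases $J$ by at most $\lambda\|\Pi v\|^2$. Let $d_\ell$ be the sum of these amounts in level $\ell$. Then $J\ge J_\ell-d_\ell$ at the end of the level.

When $\mu$ changes to $\mu'\ge3\mu/2$, each positive eigenvalue satisfies $\lambda\ge\mu'$. Its contribution to $J$ is multiplied by
\[
  \frac{\mu'(\lambda+\mu)}{\mu(\lambda+\mu')}\ge\frac{\mu'+\mu}{2\mu}\ge\frac54 .
\]
Hence $J_\ell-d_\ell\le\frac45J_{\ell+1}$, except in the last level, where $J_\ell-d_\ell\le\tr(\Pi G_{\rm end})$. Summing gives $\sum_\ell J_\ell\le5\tr(\Pi(G_{\rm end}+D))$, and \eqref{eq:light} yields the second bound.

At the start of a level $P$ has rank $r+1$, so $\tr(\Pi P)\ge b$. The third bound now follows from \eqref{eq:PJ}.
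\end{proof}

\textbf{Periods.} For the analysis only, we divide the rounds of each level into consecutive \emph{periods}. The first begins after the opening eviction. A period has a \emph{deadline} $t^*$, which is initially $s+1$.

Suppose an eviction in the period starts from the matrix $A$, after column $t$ has been read. Let $t_A$ be the least $t'>t$ such that
\begin{equation}\label{eq:deadline}
  \Phi(A_X)<(1-\gamma)\Phi(A)\qquad\text{for }X=\sum_{t<i\le t'}c_ic_i^T,
\end{equation}
with $t_A=s+1$ if there is none. Before the random draw, replace $t^*$ by $\min(t^*,t_A)$. The period ends, and the next begins, just before the first round for column $t^*$. A period also ends with its level or with the data.

The deadlines involve future columns, but no future random choices. In particular, the period containing a round is determined when that round starts. This is where we use that $U$ is fixed in advance.

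The following estimate is the main step of the proof.

\begin{proposition}\label{prop:period}
Let $N\ge0$ be an integer. Call a round \emph{early} if it lies in one of the first $N+1$ periods of its level. Then
\[
  \E\sum_{\text{early rounds}}\mu q\le\big(160(N+1)+144\big)\tau_k .
\]
\end{proposition}

\begin{proof}
Within a period we maintain a list $\mathcal Y$ of unit vectors and a matrix $T$. Initially $\mathcal Y$ is empty and $T=I-\Pi$. Adding a vector $y$ to the list replaces $T$ by $(I-yy^T)T(I-yy^T)$. Thus $0\preceq T\preceq I$, and Lemma~\ref{lem:projections} in the Appendix gives
\begin{equation}\label{eq:T}
  I-T\preceq4\Big(\Pi+\sum_{y\in\mathcal Y}yy^T\Big).
\end{equation}
While column $t$ is processed, let $X=\omega c_tc_t^T+\sum_{t<i<t^*}c_ic_i^T$ represent the unread data before the deadline. Let $n(G)$ be the number of eigenvalues of $G$ that are at least $\mu$, and let $F(\lambda)=\lambda/(\lambda-\mu/2)$. Define
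\[
  h=\tr T-n(G)+\tr\big((I-T)F(G)\big),\qquad
  \Psi=h+\frac{36}{\mu}\sum_{y\in\mathcal Y}y^T(G+X)y .
\]
Informally, $h$ counts the leading POD directions that are missing from the stored modes, leaving out those that were evicted and will not be needed before the deadline.

At the start and end of a round we have $n(G)=\tr P$ and $P\preceq F(G)\preceq2P$. Hence $h\ge\tr(T(I-P))\ge0$, and so $\Psi\ge0$. At the start of a period in level $\ell$, \eqref{eq:PJ} gives
\begin{equation}\label{eq:start}
  \mu\Psi=\mu\big(k-r+\tr(\Pi F(G))\big)\le4J_\ell .
\end{equation}
We claim that the change of $\Psi$ over a round satisfies
\begin{equation}\label{eq:drift}
  \E[\Delta\Psi\mid\text{past}]\le-\frac q4+72\,q\,\|\Pi u\|^2 .
\end{equation}

\emph{Updates.} An update, together with the reduction of $\omega$, leaves $G+X$ and $n(G)$ unchanged. Along the path $G+xcc^T$, $0\le x\le a$, all eigenvalues stay in $[0,\mu/4]\cup[\mu,\infty)$. For the first update of a round this follows from Lemma~\ref{lem:basic}. For the update in an admission it holds because $c$ is already in the range of $G$. Along the path, $F(G)=I+\frac\mu2(G-\frac\mu2I)^{-1}$ therefore has derivative
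\[
  -\tfrac\mu2\big(G-\tfrac\mu2I\big)^{-1}cc^T\big(G-\tfrac\mu2I\big)^{-1}\preceq0 .
\]
So updates do not increase $\Psi$.

\emph{The coin toss.} The eigenvalue $\delta$ becomes $2\mu$ with probability $q$, and zero otherwise. We have $F(2\mu)=4/3$, $F(0)=0$, and $-F(\delta)\le4\delta/\mu=16q$. The expected change of $F(G)$ is thus at most $18q\,uu^T$, and that of $n(G)$ is $q$. Put $g=\sum_{y\in\mathcal Y}(y^Tu)^2$. By \eqref{eq:T}, the expected change of $h$ is at most
\[
  -q+72q\big(\|\Pi u\|^2+g\big).
\]
By Lemma~\ref{lem:basic}(d), the expected change of the second term of $\Psi$ is $-18\delta g/\mu=-72qg$. The total is at most $-q+72q\|\Pi u\|^2$.

\emph{The eviction.} The round contains an eviction with probability at most $q$. It remains to show that the eviction increases $\Psi$ by at most $3/4$ in conditional expectation. Lowering the deadline decreases $X$. By Lemma~\ref{lem:basic}(d), the terms $y^TGy$ for vectors already in $\mathcal Y$ do not increase in expectation. Deleting $(\lambda,v)$ changes $h$ by
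\begin{equation}\label{eq:evict}
  1-F(\lambda)\,v^T(I-T)v\le v^TTv\le1 .
\end{equation}
Lifting does not increase $h$, since $F$ decreases on $[\mu,\infty)$.

The new deadline satisfies $t<t^*\le t_A$, so the current $X$ satisfies the hypothesis of Lemma~\ref{lem:good}. With probability at least $1/2$ there is therefore a vector $y$ satisfying \eqref{eq:good}, and in that case we add it to $\mathcal Y$. The second term of $\Psi$ increases by at most $36/200$. Write $F'=F(G')$ and $T'=(I-yy^T)T(I-yy^T)$. The further change of $h$ is
\begin{align*}
  \tr\big((T'-T)(I-F')\big)
  &=-y^TTy+2y^TTF'y-(y^TTy)(y^TF'y)\\
  &\le-y^TTy+2\|F'y\| .
\end{align*}
Since $F'v=0$ and $\|F'\|\le2$, we have $\|F'y\|\le1/10$. The matrix $vv^T-yy^T$ has at most one positive eigenvalue, equal to $\|y-(v^Ty)v\|$, so $v^TTv-y^TTy\le1/20$. Together with \eqref{eq:evict}, the increase in this case is at most
\[
  \frac1{20}+\frac15+\frac{36}{200}<\frac12 .
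\]
In the other case it is at most $1$. The expectation is at most $3/4$, and \eqref{eq:drift} follows.

Finally, multiply \eqref{eq:drift} by $\mu$ and sum over the early rounds. By \eqref{eq:start} and $\Psi\ge0$, the sum of $\mu\Delta\Psi$ over a period in level $\ell$ is at least $-4J_\ell$. Using $\mu q=\delta/4$ and Lemma~\ref{lem:tail}, we obtain
\[
  \frac14\,\E\sum_{\text{early rounds}}\mu q
  \le4(N+1)\,\E\sum_\ell J_\ell+18\,\E\sum_{\text{rounds}}\delta\|\Pi u\|^2
  \le\big(40(N+1)+36\big)\tau_k . \qedhere
\]
\end{proof}

We now choose $N$ so large that the remaining rounds can be charged to the early ones.

\begin{theorem}\label{thm:main}
Let $r\ge1$, and let $U$ be any data matrix fixed in advance. In exact arithmetic, Algorithm~\ref{alg} produces a matrix $\tilde U$ of rank at most $r$ and a number $e$ such that $\|U-\tilde U\|_{\HS}\le e$. For every $0\le k\le r$,
\[
  \E\,e^2\le C\Big(1+\ln\frac{r+1}{r+1-k}\Big)\tau_k ,
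\]
where $C$ is an absolute constant. The value $C=10^8$ is admissible.
\end{theorem}

\begin{proof}
The first claim is Proposition~\ref{prop:valid}. Put $x=\ln((r+1)/b)$ and $N=\lceil x/\gamma\rceil$. Let $\alpha$ be the expectation in Proposition~\ref{prop:period}, so that
\[
  \alpha\le(320000\,x+464)\,\tau_k .
\]
The conditional expectation of the amount added to $e^2$ in a round is at most $\delta+2\mu q=6\mu q$. Hence, if $L_\ell$ is the amount added in the early rounds of level $\ell$, then $\E\sum_\ell L_\ell\le6\alpha$.

Consider a level that has a round which is not early, and call such rounds \emph{late}. After the opening eviction, define
\[
  Z=\Phi(G)-2L/\mu ,
\]
where $L$ is the sum of the eigenvalues deleted since the end of that eviction. By Lemma~\ref{lem:basic}(c), $Z$ is nonincreasing, and its initial value is $z_0\le r$. Let $t_1<\dots<t_N$ be the final deadlines of the first $N$ periods. Let $z_i$ be the value of $Z$ immediately after the last update for column $t_i$.

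The deadline $t_i$ was set by an eviction in period $i$. Let $A$, $L_A$, and $Z_A$ be the values of $G$, $L$, and $Z$ at its start. Evictions occur only after a column has been completely read, so $Z_A\le z_{i-1}$. Lemma~\ref{lem:progress} and \eqref{eq:deadline} give
\[
  z_i\le(1-\gamma)\Phi(A)-2L_A/\mu\le(1-\gamma)Z_A\le(1-\gamma)z_{i-1}.
\]
Thus $z_N\le(1-\gamma)^Nr\le b$. This value is reached no later than period $N+1$. At the first late round we therefore have
\[
  \Phi(G)\le b+2L_\ell/\mu_\ell .
\]

Each late admission either ends the level or is followed by an eviction that lowers $\Phi$ by at least $1/3$. There are consequently at most $3b+6L_\ell/\mu_\ell+1$ late admissions in the level. Since $q$ is the conditional probability of an admission, Lemma~\ref{lem:tail} gives
\[
  \E\sum_{\text{late rounds}}\mu q\le\E\sum_\ell(4b\mu_\ell+6L_\ell)\le80\tau_k+36\alpha .
\]
The opening evictions contribute at most $\E\sum_\ell2\mu_\ell\le40\tau_k$. Altogether,
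\[
  \E\,e^2\le6(\alpha+80\tau_k+36\alpha)+40\tau_k=222\alpha+520\tau_k\le10^8(1+x)\tau_k . \qedhere
\]
\end{proof}

The algorithm does not use $k$, so these bounds hold simultaneously. For $k=r$, we also have $\tau_r\le\|U-\tilde U\|_{\HS}^2\le e^2$ in every run. In the root mean square sense, the computed bound therefore overestimates the true Hilbert--Schmidt error by a factor of at most $O(\sqrt{\log(r+1)})$, however many columns there are. Since $e$ also dominates the operator norm error, it can be used in the singular value and singular vector estimates of \cite{FS}, applied to the core SVD of $\tilde U$.

\section{Examples and Lower Bounds}
\label{sec:examples}

We examine three data sets, which limit the usual truncation rule, all deterministic methods, and all randomized methods, respectively. We keep $M=I$ and $b=r+1-k$. Multiplying the columns by $M^{-1/2}$ transfers the examples to any weight matrix of the same size.

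\textbf{Example 1.} This example is known \cite{GP,Desai}. Take the columns $2\epsilon_1,\dots,2\epsilon_r$, followed by $s-r$ copies of $\epsilon_{r+1}$. Keeping the $r$ largest singular values removes every copy, and so does the algorithm of \cite{FS} with both tolerances equal to $3/2$. The squared error is $s-r$, while $\tau_r\le4$.

\textbf{Example 2.} Against a deterministic method, each new column can be chosen orthogonal to everything that has been retained.

\begin{proposition}\label{prop:det}
Every deterministic $r$-mode method has $\rho_k\ge(r+1)/b$. Equality is attained by Frequent Directions, equipped with a right factor.
\end{proposition}

\begin{proof}
Let $m=r+1$, let $Q_t$ be the orthogonal projection onto $\range(W_t)$, and put $K_t=U_tQ_tU_t^T$, with $K_0=0$. Since $K_{t-1}$ has rank at most $r$, we can choose a unit vector $c_t$ in its nullspace. By \eqref{eq:nested}, $Q_t\preceq\diag(Q_{t-1},1)$, and so $K_t\preceq K_{t-1}+c_tc_t^T$. Induction gives $K_t\preceq I$. Therefore
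\[
  \|U-\tilde U_s\|_{\HS}^2\ge\|U(I-Q_s)\|_{\HS}^2=s-\tr K_s\ge s-r,
  \qquad \tau_k\le\frac{sb}{r+1}.
\]
Letting $s\to\infty$ proves the lower bound.

The upper bound follows from the analysis in \cite{Liberty,GP}. Let $\sigma_1\ge\dots\ge\sigma_{r+1}\ge0$ be the singular values of $[\,B_{t-1}\ c_t\,]$, with right singular vectors $o_i$. Let $O_t$ have the columns $(1-\sigma_{r+1}^2/\sigma_i^2)^{1/2}o_i$ for $i\le r$, where $0/0=0$. Set
\[
  B_t=[\,B_{t-1}\ c_t\,]O_t,\qquad W_t=\diag(W_{t-1},1)\,O_t .
\]
At the end, $B=UW$ and $W^TW\preceq I$. If $\theta$ is the sum of $\sigma_{r+1}^2$ over all steps, then $Y=UU^T-BB^T$ satisfies $0\preceq Y\preceq\theta I$ and $\tr Y=(r+1)\theta$. Splitting the trace with $\Pi$ gives $(r+1)\theta\le\tau_k+k\theta$. Since $(I-WW^T)^2\preceq I-WW^T$, we obtain $\|U-BW^T\|_{\HS}^2\le\tr Y\le(r+1)\tau_k/b$.
\end{proof}

\textbf{Example 3.} Against a randomized method, we first present several equally important directions. We then reveal, one at a time, which of them will dominate. Write $H_n=1+1/2+\dots+1/n$.

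\begin{theorem}\label{thm:lower}
For $0\le k\le r$, every randomized $r$-mode method satisfies
\[
  \rho_k\ge\frac{b}{2b-1}\big(1+H_{r+b}-H_{2b-1}\big)
  \ge\frac14\Big(1+\ln\frac{r+1}{r+1-k}\Big).
\]
In particular, $\rho_r\ge H_{r+1}$.
\end{theorem}

\begin{proof}
Assume $\rho_k$ is finite. Let $m=r+b$, let $\pi$ be a uniformly random permutation of $\{1,\dots,m\}$, and for $\beta>0$ take
\[
  U=[\,I_m\ \ \beta\epsilon_{\pi(1)}\ \cdots\ \beta\epsilon_{\pi(k)}\,].
\]
Then $\tau_k=m-k=2b-1$. Let $\mathcal E=\|U-\tilde U_s\|_{\HS}^2$, and let $\Delta_t(i)$ be the squared distance from row $i$ of $U_t$ to $\range(W_t)$. By \eqref{eq:nested}, removing the last coordinate maps $\range(W_t)$ into $\range(W_{t-1})$. Hence $\Delta_t(i)$ is nondecreasing in $t$. Also $\sum_i\Delta_s(i)\le\mathcal E$.

At time $t=m+l$, where $0\le l\le k$, the rows of $U_t$ are orthogonal. The rows $\pi(1),\dots,\pi(l)$ have squared norm $1+\beta^2$, and the others have norm one. The squared distances from $m$ orthonormal vectors to a subspace of dimension at most $r$ sum to at least $m-r=b$. Therefore
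\begin{equation}\label{eq:rows}
  \sum_{j>l}\Delta_{m+l}(\pi(j))\ge b-\mathcal E/\beta^2 .
\end{equation}
For $l<k$, given the run up to time $m+l$, the index $\pi(l+1)$ is uniform among the $m-l$ indices in this sum. So
\[
  \E\,\Delta_s(\pi(l+1))\ge\E\,\Delta_{m+l}(\pi(l+1))\ge\frac{b-\E\mathcal E/\beta^2}{m-l}.
\]
Sum these inequalities over $l<k$, and add the expectation of \eqref{eq:rows} with $l=k$. This gives
\[
  \E\mathcal E\ge\big(b-\E\mathcal E/\beta^2\big)\big(1+H_m-H_{m-k}\big).
\]
Since $\E\mathcal E\le\rho_k(2b-1)$, letting $\beta\to\infty$ proves the first inequality. The second follows from $b/(2b-1)\ge1/2$ and
\[
  H_{r+b}-H_{2b-1}\ge\ln\frac{r+1+b}{2b}\ge\frac12\ln\frac{r+1}{b}. \qedhere
\]
\end{proof}

The last two lower bounds allow the method unlimited computation and unlimited memory for making its decisions. They concern the stored approximation, and not the projection error of the final modes. In Example~3, for instance, the exact leading modes are evident at the end of the data. What has been lost is their coefficients in the first $m$ snapshots.

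\section{Conclusion}
\label{sec:conclusion}

The error bound of Fareed and Singler assigns a cost to each truncation, and we studied how to keep the total cost small with $r$ modes. Measured against the squared Hilbert--Schmidt error of the exact rank $r$ POD, always taking the cheapest truncation has an unbounded ratio. Among the methods of Definition~\ref{def:method}, the best deterministic ratio is $r+1$ and the best randomized ratio has order $\log(r+1)$. The latter order is attained by an algorithm that uses ordinary incremental SVD updates and computes its own error bound.

Our upper bound assumes exact arithmetic and data independent of the random choices. We did not optimize its constant, which is far too large to guarantee an improvement over Frequent Directions at the ranks used in practice, and we have not tested the algorithm numerically. The sharp constant remains open.

\section{Appendix}

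This section proves the two matrix inequalities used above. The first is a special case of the trace form of Jensen's inequality \cite{BK}.

\begin{lemma}\label{lem:jensen}
Let $A$ be positive definite with orthonormal eigenpairs $(\lambda_i,v_i)$, let $B\succeq A$, and let $\phi(\lambda)=(2\mu/\lambda-1)_+$ with $\mu>0$. Then
\[
  \tr\phi(B)\le\sum_i\phi(\lambda_i)\,\lambda_i\,v_i^TB^{-1}v_i .
\]
\end{lemma}

\begin{proof}
Let $(\beta_l,x_l)$ be orthonormal eigenpairs of $B$, and set $w_{li}=\lambda_i(x_l^Tv_i)^2/\beta_l$. Then
\[
  \sum_iw_{li}=\frac{x_l^TAx_l}{\beta_l}\le1,\qquad
  \sum_i\frac{w_{li}}{\lambda_i}=\frac1{\beta_l},\qquad
  \sum_lw_{li}=\lambda_iv_i^TB^{-1}v_i .
\]
The function $x\mapsto(2\mu x-1)_+$ is convex and vanishes at zero. The first two relations therefore give $\phi(\beta_l)\le\sum_iw_{li}\phi(\lambda_i)$. Sum over $l$ and use the third.
\end{proof}

Estimates of the following type are standard for subspace correction methods; see, e.g., \cite{Xu}.

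\begin{lemma}\label{lem:projections}
Let $P_1,\dots,P_n$ be orthogonal projections, and let $K=(I-P_n)\cdots(I-P_1)$. Then $I-K^TK\preceq4\sum_iP_i$.
\end{lemma}

\begin{proof}
Given $x=x_0$, set $x_i=(I-P_i)x_{i-1}$ and $w_i=x_{i-1}-x_i\in\range(P_i)$. Let $\zeta=\|x\|^2-\|x_n\|^2=\sum_i\|w_i\|^2$. Then
\[
  \zeta\le\zeta+\|x-x_n\|^2=2(x-x_n)^Tx=2\sum_iw_i^TP_ix
  \le2\zeta^{1/2}\Big(\sum_i\|P_ix\|^2\Big)^{1/2}.
\]
Hence $\zeta\le4\sum_i\|P_ix\|^2$.
\end{proof}

\end{document}
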